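\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle_q}

\begin{document}

\title{The $\pi/2$ Gap Between Linear and Spectral Designs\\for Direct Fidelity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unbiased fidelity estimators for local Pauli measurements can be designed by the linear program of operator-aware shadow importance sampling (OASIS), or by a semidefinite program that minimizes the worst-case variance. Simulations on up to six qubits show a growing advantage for the latter. We determine how large this advantage becomes. For Haar-random targets it converges to exactly $\pi/2$, whichever optimal solutions are chosen. Asymptotically, the semidefinite program outputs the ordinary classical shadow, and OASIS outputs its rescaled sign. The proof shows that the shadow can be passed through any normalized bounded Lipschitz function and then made exactly unbiased by a uniformly negligible correction. This also gives the full trade-off between variance and output range, which is the Huber--Hampel curve of robust statistics. For structured targets the advantage is unbounded: we give explicit states with minimax variance at most $1/4+o(1)$ for which every OASIS optimum has exponential variance.
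\end{abstract}

\section{Introduction}
Direct fidelity estimation measures the overlap of a prepared state with a known pure target without reconstructing the state \cite{flammia}. When each qubit is read out in a Pauli basis, the measurement is overcomplete and there are many unbiased estimators. The classical shadow is the canonical one \cite{huang,innocenti}, and the remaining freedom can be used to lower the variance \cite{caprotti}.

Two recent methods optimize the sampling law and the post-processing together. OASIS solves a linear program (LP) that charges each setting for its largest coefficient \cite{oasis}. Cha and Lee showed that the LP only bounds the worst-case variance from above, and that the exact problem is a semidefinite program (SDP) \cite{chalee}. They gave a one-qubit example in which the bound is loose by a factor of four, although the two estimators coincide there. In their simulations with Haar-random targets, the ratio of mean-squared errors rises from $1.05$ on three qubits to $1.48$ on six.

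We ask where this growth ends. How much variance is lost by solving the LP instead of the SDP, and is anything gained in return? For generic targets, the two designs turn out to be related as the median is to the mean of a Gaussian sample. The LP minimizes the influence that one shot can have on the estimate, and it pays the classical factor $\pi/2$ in variance.

Later work on local measurements addresses different questions. Acharya \emph{et al.} bound the variance of Pauli shadows sublinearly in the dimension for every target \cite{acharya}. Cao and Bai show that tolerant certification of a typical target at fixed thresholds takes a polynomial number of copies, and they find the exponent \cite{cao}. That task permits bias, whereas both programs studied here require exact unbiasedness. To our knowledge, neither the asymptotic value of the LP nor the form of its solutions has been determined.

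Several classical ideas enter the argument. A nonlinear function of a Gaussian signal is a multiple of the signal plus uncorrelated distortion \cite{bussgang}, and clipping moves part of that distortion out of band \cite{vanvleck}. Truncating and correcting coefficients in a redundant frame is the method of Lyubarskii and Vershynin for constructing Kashin representations \cite{lyubarskii}. The scalar problem that appears in our limit was solved by Hampel \cite{hampel}, and its solution is Huber's function \cite{huber}. The main new step is to show that, in the Pauli frame, the part of the distortion that causes bias is exponentially small at every outcome.

We prove four results. First, every normalized bounded Lipschitz function of the shadow of a typical target is uniformly close to an exactly unbiased estimator (Theorem~\ref{thm:realize}). Second, the variance ratio of the two programs tends to $\pi/2$, both in the worst case and under depolarizing noise (Theorem~\ref{thm:main}). Third, we find the least variance compatible with each bound on the outputs (Theorem~\ref{thm:frontier}). Finally, the ratio is exponential for tensor powers of a typical target and for an explicit family with bounded minimax variance (Corollary~\ref{cor:powers} and Theorem~\ref{thm:separation}).

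\section{Measurement model and design objectives}
Let $d=2^n$, let $O=|\psi\rangle\langle\psi|$ be an $n$-qubit target, and let $F(\rho)=\tr(\rho O)$. A setting $u\in\{X,Y,Z\}^n$ and an outcome $b\in\{0,1\}^n$ form a record $x=(u,b)$. We write $\Omega$ for the set of $6^n$ records and identify $x_i=(u_i,b_i)$ with its Bloch vector in $\{\pm e_1,\pm e_2,\pm e_3\}$. The effect of $x$ is the projector $P_x=\bigotimes_iP_{x_i}$, and $\tr(P_{x_i}P_{y_i})=(1+x_i\cdot y_i)/2$. The operator norm is denoted by $\|\cdot\|$, and $G$ is a standard real Gaussian variable.

A \emph{design} consists of a sampling law $q$ on settings and an output function $g:\Omega\to\R$. One shot produces $x$ with probability $q(u)\tr(\rho P_x)$ and returns $g(x)$. With $\alpha_{u,b}=q(u)g(u,b)$, the design is unbiased for all states exactly when
\begin{equation}
\sum_{x\in\Omega}\alpha_xP_x=O.
\label{eq:unbiased}
\end{equation}
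Its worst-case variance and its range are
\[
\Gamma(q,g)=\sup_\rho\Var_\rho(g),\qquad
R(q,g)=\max_{q(u)>0,\ b}|g(u,b)|.
\]
The SDP of \cite{chalee} computes the minimum $\Gamma^\star(O)$ of $\Gamma$ over unbiased designs. We call any minimizer a \emph{minimax design}. The OASIS program, in the form given in \cite{chalee}, is
\[
L^\star(O)=\min_{\alpha:\,\text{Eq.~\eqref{eq:unbiased}}}L(\alpha),\qquad
L(\alpha)=\sum_u\max_b|\alpha_{u,b}|.
\]
An \emph{OASIS design} combines any minimizer $\alpha$ with the law $q(u)=\max_b|\alpha_{u,b}|/L(\alpha)$.

The LP has an exact meaning of its own.

\begin{observation}
\label{obs:range}
The least range of an unbiased design is $L^\star(O)$, and every OASIS design attains it.
\end{observation}

\begin{proof}
We have $L(\alpha)=\sum_uq(u)\max_b|g(u,b)|\le R(q,g)$, with equality when $q(u)\propto\max_b|\alpha_{u,b}|$.
\end{proof}

The range limits the damage from faulty data. Changing the outcome of one of $N$ shots moves the sample mean by at most $2R/N$.

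We compare all designs with the classical shadow. Define
\[
D_x=\bigotimes_i(3P_{x_i}-I),\quad
\sigma=\Bigl(\frac54\Bigr)^{n/2},\quad
z(x)=\frac{\tr(OD_x)}{\sigma}.
\]
The \emph{shadow design} has uniform $q$ and output $\sigma z$. For a function $h:\Omega\to\R$, put
\[
\A h=3^{-n}\sum_xh(x)P_x,\qquad (\Pi h)(x)=\tr(D_x\,\A h).
\]
A design with uniform $q$ is unbiased exactly when $\A g=O$. The next fact is the usual shadow inversion \cite{huang}.

\begin{fact}
\label{fact:frame}
We have $\A(\sigma z)=O$, $\A\Pi=\A$, and $\|\A h\|\le\|h\|_\infty$. The map $\Pi$ is an orthogonal projection on $\R^\Omega$ that fixes $1$ and $z$. It factors as $\Pi=\Pi_1^{\otimes n}$, where
\begin{equation}
\Pi_1(x,y)=(1+3\,x\cdot y)/6.
\label{eq:kernel}
\end{equation}
\end{fact}

\begin{proof}
The identity $3^{-n}\sum_x\tr(BD_x)P_x=B$ holds for $B=I,X,Y,Z$ on one qubit, and hence for all $B$ by tensor products and linearity. It gives $\A(\sigma z)=O$ and $\A\Pi=\A$, so $\Pi z=z$ and $\Pi^2=\Pi$. The map $\A$ is positive and $\A1=I$, which gives the norm bound and $\Pi1=1$. Equation~\eqref{eq:kernel} follows from the formula for $\tr(P_{x_i}P_{y_i})$, and it shows that $\Pi$ is symmetric.
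\end{proof}

Let $\av{h}=d^{-1}\sum_{u,b}q(u)h(u,b)$ be the expectation of $h$ when $\rho=I/d$. Our lower bounds for generic targets rest on one quantity that no unbiased design can change.

\begin{observation}
\label{obs:corr}
Every unbiased design satisfies
\begin{equation}
\av{gz}=\sigma\,6^{-n}\sum_xz(x)^2.
\label{eq:corr}
\end{equation}
\end{observation}

\begin{proof}
The one-qubit map $\Lambda(B)=3B-\tr(B)I$ is self-adjoint, and $D_x=\Lambda^{\otimes n}(P_x)$. Thus $z(x)=\tr(\Delta P_x)$ with $\Delta=\Lambda^{\otimes n}(O)/\sigma$. By Eq.~\eqref{eq:unbiased}, $\av{gz}=\tr(\Delta O)/d$ for every unbiased design. Evaluating the left-hand side on the shadow design gives Eq.~\eqref{eq:corr}.
\end{proof}

\section{From Haar moments to Gaussian shadows}
We now take $\psi$ to be Haar-random. Let $h_j$ be the Hermite polynomials, orthonormal for the law of $G$, with $h_0=1$ and $h_1(t)=t$. Set
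\begin{gather*}
k=\lceil n^{2/3}\rceil,\qquad H_j=h_j\circ z,\qquad w(x)=d\tr(OP_x),\\
\kappa(x,y)=\prod_{i=1}^n\frac{1+9\,x_i\cdot y_i}{10}.
\end{gather*}
The first step compares $z$ with a Gaussian field of covariance $\kappa$.

\begin{proposition}[Two-point functions]
\label{prop:moments}
For all large $n$, all $x,y\in\Omega$, and $1\le j\le k$, the approximations
\begin{align}
\E[H_j(x)H_j(y)]&\approx\kappa(x,y)^j,\label{eq:cov}\\
\E[(wH_j)(x)(wH_j)(y)]&\approx(1+\tr P_xP_y)\,\kappa(x,y)^j\label{eq:covw}
\end{align}
hold with additive error at most $e^{-n/10}$.
\end{proposition}

\begin{proof}
The standard formula for $\E[O^{\otimes r}]$ \cite{harrow} gives
\begin{equation}
\E\prod_{i=1}^rd\tr(OB_i)
=\omega_r\sum_{\varpi\in S_r}\ \prod_{(i_1\cdots i_l)}\tr(B_{i_1}\cdots B_{i_l}).
\label{eq:haar}
\end{equation}
The last product runs over the cycles of $\varpi$, and $\omega_r=\prod_{i=0}^{r-1}(1+i/d)^{-1}$. For $r\le2k+2$ and large $n$, we have $0\le1-\omega_r\le r^2/d\le1/\sigma$.

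Put $A_x=5^{-n/2}D_x$. Then $z(x)=d\tr(OA_x)$ and
\[
\tr A_x=5^{-n/2},\quad \tr(A_xA_y)=\kappa(x,y),\quad \|A_x\|=1/\sigma.
\]
In particular, $A_x$ has Frobenius norm one. Suppose that each $B_i$ is $A_x$ or $A_y$. By H\"older's inequality, a cycle of length $l\ge2$ has modulus at most $\sigma^{2-l}$. A cycle of length one has modulus at most $1/\sigma$. Hence every permutation that is not a perfect pairing contributes at most $1/\sigma$ in modulus. By Wick's formula, the pairings sum to the corresponding moment of two standard Gaussians $G_x,G_y$ with correlation $\kappa(x,y)$. Each mixed moment of order $r$ is therefore within $r!/\sigma$ of its Gaussian value.

Next, add the two factors $P_x$ and $P_y$. These have trace norm one, so a cycle containing both a $P$ and an $A$ has modulus at most $1/\sigma$. The two ways of permuting $P_x,P_y$ among themselves contribute the factor $1+\tr P_xP_y$. Thus the moment is within $r!/\sigma$ of this factor times the Gaussian moment, where $r$ counts all factors.

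Finally, $\E[h_j(G_x)h_j(G_y)]=\kappa(x,y)^j$. The absolute values of the coefficients of $\sqrt{j!}\,h_j$ sum to the number of involutions in $S_j$, which is at most $j!$. Both errors are therefore at most $(2k+2)!\,k!/\sigma=e^{o(n)}/\sigma$, and $\sigma>e^{0.11n}$.
\end{proof}

Let $\eta=e^{-n/200}$. We call a target \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(R1)] $\|z\|_\infty\le3\sqrt n$.
\item[(R2)] $|\sum_b\tr(\rho P_{u,b})H_j(u,b)|\le\eta$ for $\rho\in\{I/d,O\}$, every $u$, and $1\le j\le k$.
\item[(R3)] $\|\Pi H_j\|_\infty\le\eta$ for $2\le j\le k$.
\item[(R4)] $d^{-1}\sum_bw(u,b)^2\le3$ for every $u$.
\end{enumerate}
Property (R3) is where overcompleteness is used. It says that nonlinear Hermite polynomials of the shadow are uniformly close to the kernel of $\A$.

\begin{proposition}[Typical targets are regular]
\label{prop:regular}
For all large $n$, a Haar-random target is regular with probability at least $1-e^{-n}$.
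\end{proposition}

\begin{proof}
For (R1), apply Eq.~\eqref{eq:haar}, the bound $\omega_r\le1$, and the exponential formula for cycles. For $|\lambda|=3\sqrt n$, they give
\[
\E e^{\lambda z(x)}\le\exp\Bigl(\sum_{l\ge1}\frac{|\lambda|^l\,|\tr A_x^l|}{l}\Bigr)=e^{\lambda^2/2+o(1)}.
\]
By Markov's inequality and a union bound, (R1) fails with probability $O(6^ne^{-9n/2})$.

For the other properties, we first bound second moments. Within one setting, the average of $\kappa^j$ over pairs of outcomes is $((1+(-4/5)^j)/2)^n\le0.82^n$. Also, $\tr P_xP_y$ vanishes for distinct outcomes of the same setting. By Eqs.~\eqref{eq:cov} and \eqref{eq:covw}, each sum in (R2) has second moment at most $0.82^n+d^{-1}+e^{-n/10}$. Equation~\eqref{eq:haar} shows that the sum in (R4) has mean $2d/(d+1)$ and variance
\[
\frac{4d^2(d-1)}{(d+1)^2(d+2)(d+3)}\le\frac4d.
\]

For (R3), the absolute row sums of $\Pi$ are $(5/3)^n$, which would overwhelm the error in Eq.~\eqref{eq:cov}. We therefore project only $m=\lfloor n/8\rfloor$ qubits. The orthogonal projection $\Pi'=\Pi_1^{\otimes m}\otimes\mathrm{id}$ satisfies $\Pi\preceq\Pi'$. Local Clifford unitaries preserve Haar measure and act transitively on $\Omega$ by permutations that commute with $\Pi$. Hence $\E[(\Pi H_j)(x)^2]$ does not depend on $x$, and
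\begin{align}
\E[(\Pi H_j)(x)^2]
&=6^{-n}\,\E[H_j^{\mathsf T}\Pi H_j]\notag\\
&\le6^{-n}\sum_{y,y'}\Pi'(y,y')\,\E[H_j(y)H_j(y')]\notag\\
&\le\theta_j^m+(5/3)^me^{-n/10}.
\label{eq:partial}
\end{align}
Here $\theta_j$ is the one-qubit row sum of the entrywise product of $\Pi_1$ and $\kappa^j$, namely
\[
\theta_j=\frac{4-2(-4/5)^j+4\cdot10^{-j}}{6}.
\]
Although $\theta_0=\theta_1=1$, we have $0<\theta_j<0.84$ for every $j\ge2$. Thus Eq.~\eqref{eq:partial} is at most $e^{-n/50}$ for large $n$.

Let $W$ be a sum in (R2), a value $(\Pi H_j)(x)$ in (R3), or a centered sum in (R4). We have shown that $(\E W^2)^{1/2}\le e^{-n/100}=\eta^2$. Moreover, $W$ is a polynomial of degree at most $2k+2$ in the real coordinates of $\psi$. Hypercontractivity on the sphere \cite{beckner} states that a polynomial of degree at most $D$ satisfies $(\E|W|^r)^{1/r}\le(r-1)^{D/2}(\E W^2)^{1/2}$ for all $r\ge2$. Taking $r=600$ gives
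\[
\Pr\{|W|>\eta\}\le(599^{k+1}\eta)^{600}=e^{-3n+o(n)}.
\]
There are at most $4k\,6^n$ such polynomials, and $\ln6<2$. A union bound completes the proof.
\end{proof}

The rest of the argument is deterministic. From here through Corollary~\ref{cor:powers}, limits are taken along an arbitrary sequence of regular targets with $n\to\infty$. Since the sequence is arbitrary, the errors are uniform over regular targets. A state is \emph{depolarized} if it equals $\lambda O+(1-\lambda)I/d$ for some $\lambda\in[0,1]$.

\begin{corollary}
\label{cor:gauss}
For each $n$, choose $(q,\rho)$ such that $\rho$ is depolarized or $q$ is uniform. Draw $x$ with probability $q(u)\tr(\rho P_x)$. Then $z(x)$ converges in law to $G$, and $\E\varphi(z(x))\to\E\varphi(G)$ for every continuous $\varphi$ of polynomial growth.
\end{corollary}

\begin{proof}
Fix $j\ge1$ and take $n$ large. If $\rho$ is depolarized, then $|\E H_j(x)|\le\eta$ by (R2). If $q$ is uniform, then $\E H_j(x)=\tr(\rho\,\A\Pi H_j)$. This equals $F(\rho)/\sigma$ for $j=1$, and it has modulus at most $\eta$ for $j\ge2$ by (R3). Thus all moments of $z(x)$ converge to those of $G$. The method of moments and uniform integrability give the claims.
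\end{proof}

Write $v=g/\sigma$ for the normalized output. Observation~\ref{obs:corr} and Corollary~\ref{cor:gauss} show that, uniformly over unbiased designs,
\begin{equation}
\av{vz}=1+o(1).
\label{eq:one}
\end{equation}

\section{Unbiased clipping and the $\pi/2$ law}
If an unbiased design has $v\approx f(z)$, then its mean and Eq.~\eqref{eq:one} impose two scalar conditions on $f$. The next theorem shows that these two conditions suffice, although Eq.~\eqref{eq:unbiased} consists of $4^n$ equations.

\begin{theorem}[Nonlinear shadows can be made exactly unbiased]
\label{thm:realize}
Let $f:\R\to\R$ be bounded and Lipschitz, with $\E f(G)=0$ and $\E[Gf(G)]=1$. Then there is an unbiased design with uniform $q$ such that
\begin{equation}
\|g/\sigma-f\circ z\|_\infty=O(n^{-1/6}),
\label{eq:realize}
\end{equation}
where the constant depends only on $f$. Its range is at most $(\|f\|_\infty+o(1))\sigma$, and its variance is $(\E f(G)^2+o(1))\sigma^2$ uniformly over all states.
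\end{theorem}

\begin{proof}
Let $T=3\sqrt n$. We use two standard facts about polynomials of degree at most $k$ \cite{rivlin}. By Jackson's theorem, there is such a polynomial $p_0$ within $6\operatorname{Lip}(f)T/k=O(n^{-1/6})$ of $f$ on $[-T,T]$. By the extremal property of Chebyshev polynomials, $|p_0(t)|\le(2|t|/T)^k\max_{[-T,T]}|p_0|$ for $|t|\ge T$. Since $(t^2/T^2)^k\le e^{kt^2/T^2}\le e^{t^2/4}$,
\[
\E\bigl[p_0(G)^2\mathbf 1_{|G|>T}\bigr]=O(4^ke^{-T^2/4})=O(e^{-n}).
\]
Thus $p_0(G)$ is within $O(n^{-1/6})$ of $f(G)$ in $L^2$. In particular, $\E p_0(G)=O(n^{-1/6})$ and $\E[Gp_0(G)]=1+O(n^{-1/6})$. Define
\begin{equation}
p=\frac{p_0-\E p_0(G)}{\E[Gp_0(G)]}=h_1+\sum_{j=2}^k\beta_jh_j.
\label{eq:p}
\end{equation}
Then $\sum_j\beta_j^2=O(1)$. Because $f$ is bounded, $p$ is still within $O(n^{-1/6})$ of $f$ on $[-T,T]$.

Now set
\begin{equation}
g=\sigma\bigl(p\circ z+z-\Pi(p\circ z)\bigr).
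\label{eq:g}
\end{equation}
Fact~\ref{fact:frame} gives $\A g=\A(\sigma z)=O$, so the design is exactly unbiased. By $\Pi z=z$ and (R3),
\[
\|g/\sigma-p\circ z\|_\infty=\Bigl\|\sum_{j=2}^k\beta_j\Pi H_j\Bigr\|_\infty=O(\sqrt k\,\eta).
\]
Together with (R1), this proves Eq.~\eqref{eq:realize} and the range bound. The variance follows from Corollary~\ref{cor:gauss} with $\varphi=f^2$, since $F(\rho)^2\le1=o(\sigma^2)$.
\end{proof}

We apply the theorem to Huber's clipping functions. For $a>0$, define
\begin{gather*}
f_a(t)=\frac{\max\{-a,\min\{t,a\}\}}{\Pr\{|G|\le a\}},\\
c(a)=\|f_a\|_\infty=\frac{a}{\Pr\{|G|\le a\}},\qquad V(a)=\E f_a(G)^2.
\end{gather*}
The function $f_a$ is odd, and Gaussian integration by parts gives $\E[Gf_a(G)]=\E f_a'(G)=1$. Since the Gaussian density decreases on $[0,\infty)$, the function $c$ increases strictly and continuously from $\sqrt{\pi/2}$ to infinity.

\begin{theorem}[The $\pi/2$ law]
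\label{thm:main}
The following statements hold for regular targets, and hence for Haar-random targets with probability at least $1-e^{-n}$.
\begin{enumerate}
\item[(a)] The optimal values satisfy
\[
\frac{\Gamma^\star(O)}{\sigma^2}\to1,\qquad \frac{L^\star(O)^2}{\sigma^2}\to\frac\pi2.
\]
\item[(b)] Every minimax design satisfies $\av{(v-z)^2}\to0$. Every OASIS design satisfies $\av{(v-\sqrt{\pi/2}\,\sgn z)^2}\to0$.
\item[(c)] The variance of any OASIS design divided by that of any minimax design tends to $\pi/2$. This holds for the worst-case variances and for the variances at any depolarized state.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the SDP, which is the easier half. For any unbiased design, Eq.~\eqref{eq:one} and Corollary~\ref{cor:gauss} give
\begin{equation}
0\le\av{(v-z)^2}=\av{v^2}-1+o(1).
\label{eq:pyth}
\end{equation}
Taking $\rho=I/d$ shows that $\Gamma(q,g)\ge\sigma^2\av{v^2}-d^{-2}$. By Corollary~\ref{cor:gauss}, the shadow design has $\Gamma=(1+o(1))\sigma^2$. These statements prove the minimax parts of (a) and (b).

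For the LP, every unbiased design satisfies
\[
1+o(1)=\av{vz}\le\frac R\sigma\av{|z|}=\frac R\sigma\bigl(\sqrt{2/\pi}+o(1)\bigr).
\]
In the other direction, Theorem~\ref{thm:realize} gives an unbiased design of range at most $(c(a)+o(1))\sigma$ for each fixed $a>0$. Letting $a\downarrow0$ and using Observation~\ref{obs:range}, we obtain $\ell:=L^\star(O)/\sigma\to\sqrt{\pi/2}$. This proves (a).

An OASIS design has $|v|\le\ell$ on all sampled settings, so
\[
\av{|z|\,|v-\ell\sgn z|}=\ell\av{|z|}-\av{vz}=o(1).
\]
For fixed $\delta>0$, splitting at $|z|=\delta$ gives
\[
\av{(v-\ell\sgn z)^2}\le4\ell^2\av{\mathbf 1_{|z|\le\delta}}+\frac{2\ell}{\delta}\,o(1).
\]
The right-hand side tends to $2\pi\Pr\{|G|\le\delta\}$. Letting $\delta\downarrow0$ completes (b).

For (c), let $\rho$ be depolarized and let $\mu$ be the law of $x$ under $(q,\rho)$. Its density relative to the law under $(q,I/d)$ is $\lambda w+1-\lambda$, which has second moment at most $3$ by (R4). The Cauchy--Schwarz inequality gives $\mu(S)^2\le3\av{\mathbf 1_S}$ for every $S\subseteq\Omega$. Both approximations in (b) therefore hold in $\mu$-probability.

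For an OASIS design, $|v|$ is bounded and tends to $\sqrt{\pi/2}$ in $\mu$-probability, so $\E_\mu v^2\to\pi/2$. For a minimax design, Corollary~\ref{cor:gauss} shows that $v$ converges in law to $G$, so $\liminf\E_\mu v^2\ge1$. The worst-case variances are at most $L^\star(O)^2$ and $\Gamma^\star(O)$, respectively. By (a), the variance at $\rho$ and the worst-case variance are thus both $(\pi/2+o(1))\sigma^2$ for OASIS, and both $(1+o(1))\sigma^2$ for a minimax design.
\end{proof}

\begin{remark}[The loss lies in the coefficients]
Keeping the OASIS coefficients and changing the sampling law does not help. Under any law, the mean absolute output at $I/d$ is $d^{-1}\sum_x|\alpha_x|$. This equals $(\sqrt{\pi/2}+o(1))\sigma$ by (b), so the variance is still at least $(\pi/2-o(1))\sigma^2$.
\end{remark}

The SDP pays for its lower variance. Its normalized output converges in law to an unbounded variable, so every minimax design has $R/L^\star(O)\to\infty$. We can determine all the intermediate possibilities.

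\begin{theorem}[Variance at a prescribed range]
\label{thm:frontier}
For every fixed $a>0$,
\[
\inf_{R(q,g)\le c(a)\sigma}\Gamma(q,g)=(V(a)+o(1))\,\sigma^2,
\]
where the infimum is over unbiased designs with arbitrary sampling laws.
\end{theorem}

\begin{proof}
For $a'<a$, the design of Theorem~\ref{thm:realize} for $f_{a'}$ is feasible when $n$ is large. Letting $a'\uparrow a$ and using continuity of $V$ gives the upper bound.

For the lower bound, put $s=1/\Pr\{|G|\le a\}$. The point of $[-c(a),c(a)]$ closest to $st$ is $f_a(t)$. Hence every feasible design satisfies
\[
v^2-2svz\ge f_a(z)^2-2szf_a(z)
\]
on its sampled settings. Averaging and applying Eq.~\eqref{eq:one} and Corollary~\ref{cor:gauss} yields $\av{v^2}-2s\ge V(a)-2s-o(1)$. The variance at $I/d$ is therefore at least $(V(a)-o(1))\sigma^2$.
\end{proof}

Table~\ref{tab:frontier} lists some points on this curve. For example, allowing a range about $4\%$ above the OASIS minimum removes more than half of its excess variance.

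\begin{table}[h]
\caption{Limiting range and variance, relative to their separate optima.}
\label{tab:frontier}
\centering
\footnotesize
\begin{tabular}{lcccccc}
\toprule
$a$ & $\to0$ & $0.5$ & $1$ & $1.5$ & $2$ & $\to\infty$\\
\midrule
$R/L^\star$ & $1$ & $1.042$ & $1.169$ & $1.381$ & $1.672$ & $\infty$\\
$\Gamma/\Gamma^\star$ & $\pi/2$ & $1.263$ & $1.107$ & $1.037$ & $1.010$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Algorithm~\ref{alg:clip} summarizes the construction. It is exactly unbiased for every target, because regularity was used only to bound the range and variance. Both $z$ and $\Pi$ can be evaluated one qubit at a time. Once the target-independent polynomial $p$ is fixed, the output table takes $O(n6^n)$ arithmetic operations and no LP or SDP solver.

\begin{algorithm}
\caption{Unbiased Clipped-Shadow Fidelity Estimation}
\label{alg:clip}
\begin{algorithmic}[1]
\REQUIRE Target $O$, clipping level $a$, number of shots $N$
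\STATE Form the polynomial $p$ of Eq.~\eqref{eq:p} for $f=f_a$.
\STATE Tabulate $z$, and then tabulate $g$ by Eq.~\eqref{eq:g}.
\FOR{$i=1$ to $N$}
\STATE Measure a fresh copy in a uniformly random Pauli setting and store the record $x^{(i)}$.
\ENDFOR
\STATE Return $N^{-1}\sum_ig(x^{(i)})$.
\end{algorithmic}
\end{algorithm}

\section{Exponential gaps for structured targets}
Theorem~\ref{thm:main} might suggest that the LP is always within a constant factor of optimal. This fails already for several identical generic blocks, even though OASIS may optimize jointly across the blocks.

\begin{corollary}[The gap compounds]
\label{cor:powers}
Let $n$ be sufficiently large and let $O$ be regular. For every integer $t\ge1$, every OASIS design for $O^{\otimes t}$ satisfies $\Gamma(q,g)\ge1.1^t\,\Gamma^\star(O^{\otimes t})$.
\end{corollary}

\begin{proof}
All $o(1)$ terms below are independent of $t$. The normalized shadow of $O^{\otimes t}$ is $z_t=z^{\otimes t}$, so Observation~\ref{obs:corr} gives $\av{gz_t}=((1+o(1))\sigma)^t$. At the maximally mixed state, the blocks are independent given the setting. Corollary~\ref{cor:gauss} applies to each single setting, and $\E|G|^{4/3}<0.831$, so $\av{|z_t|^{4/3}}\le0.831^t$. Product designs show that $R(q,g)=L^\star(O^{\otimes t})\le L^\star(O)^t$. By H\"older's inequality,
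\begin{align*}
\av{gz_t}^4&\le\av{g^4}\av{|z_t|^{4/3}}^3\\
&\le L^\star(O)^{2t}\,0.831^{3t}\av{g^2}.
\end{align*}
Since $2/(\pi\cdot0.831^3)>1.109$, Theorem~\ref{thm:main} gives $\av{g^2}\ge(1.108\,\sigma^2)^t$. Subtracting the squared mean $d^{-2t}$ leaves at least $(1.107\,\sigma^2)^t$. On the other hand, the second-moment operator of the shadow design is $(\A(\sigma^2z^2))^{\otimes t}$. Its norm is at most $(1.001\,\sigma^2)^t$ by Corollary~\ref{cor:gauss}.
\end{proof}

Both variances in Corollary~\ref{cor:powers} are exponential. In the next construction, the SDP asymptotically matches the worst-case variance $1/4$ of the ideal measurement $\{O,I-O\}$. The target is a small perturbation of a product state. The perturbation contributes little variance, but it attracts almost all of the OASIS sampling probability.

\begin{theorem}[Bounded versus exponential variance]
\label{thm:separation}
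Let $m=n-1$, $\tau=1/5$, $\epsilon=(1+\tau)^{-m/2}$, and $|\phi\rangle=|0\rangle+\tau|1\rangle$. Consider the target
\[
|\psi\rangle\propto|0\rangle|0\rangle^{\otimes m}+\epsilon\,|1\rangle|\phi\rangle^{\otimes m}.
\]
Then $\Gamma^\star(O)\le1/4+o(1)$. For all large $n$, every OASIS design has worst-case variance at least $1.01^n$.
\end{theorem}

\begin{proof}
Put $K=|\phi\rangle\langle0|$, $J=|\phi\rangle\langle\phi|$, and $E=(|0\rangle\langle0|)^{\otimes m}$. With $\nu=1+\epsilon^2(1+\tau^2)^m=1+o(1)$, we have
\begin{equation}
\nu O=O_0+\epsilon(C+C^\dagger)+\epsilon^2O_1,
\label{eq:three}
\end{equation}
where $O_0=|0\rangle\langle0|\otimes E$, $C=|1\rangle\langle0|\otimes K^{\otimes m}$, and $O_1=|1\rangle\langle1|\otimes J^{\otimes m}$.

We first construct a design of small variance, temporarily allowing complex outputs. To estimate $K$, choose $Z,X,Y$ with probabilities $2/3,1/6,1/6$. Use the output pairs $(1,-1/2)$, $1\pm3\tau$, and $1\mp3i\tau$, respectively. This is unbiased for $K$, and the second-moment operator $\sum q|g|^2P$ equals
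\[
\diag(1,1/2)+3\tau^2I+\tau X.
\]
To estimate $J$, choose $Z,X$ with probabilities $2/3,1/3$ and use the outputs $(1,(3\tau^2-1)/2)$ and $1\pm3\tau$. Its second-moment operator is at most
\[
\diag(1,1/2)+3\tau^2I+2\tau X.
\]
The largest eigenvalues of these two matrices are
\begin{align*}
\lambda_K&=0.87+\sqrt{0.1025}<1+\tau,\\
\lambda_J&=0.87+\sqrt{0.2225}<(1+\tau)^2.
\end{align*}
On the first qubit, both $|1\rangle\langle0|=(X-iY)/2$ and $|1\rangle\langle1|$ have estimators of modulus at most one. Second-moment operators tensorize when settings are sampled independently and outputs are multiplied. Taking twice the real part for $C+C^\dagger$, we obtain real estimators of the last two terms of Eq.~\eqref{eq:three}. Their second moments are at most $4\epsilon^2\lambda_K^m$ and $\epsilon^4\lambda_J^m$, which decay exponentially.

Run each of these two estimators with probability $1/m$, and otherwise measure $O_0$ in the computational basis. Divide the output by $\nu$ and by the probability of the chosen branch. The conditional law of the branch given $(u,b)$ does not depend on $\rho$. Averaging over it therefore gives an unbiased design, and does not increase the second moment. That moment is at most $\tr(\rho O_0)+o(1)=F(\rho)+o(1)$, uniformly in $\rho$. Since $F-F^2\le1/4$, the first claim follows.

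For the second claim, define $L^\star(B)$ for any Hermitian $B$ by the same LP. It is a norm, and $L^\star(Q\otimes B)\le L^\star(B)$ for $Q\in\{I,X,Y,Z\}$. In particular, it is at most the sum of the absolute values of the Pauli coefficients. Expand $O=\sum_QQ\otimes B_Q$ on the first qubit. Then
\[
B_I,B_Z=\frac{E\pm\epsilon^2J^{\otimes m}}{2\nu},\qquad
B_X+iB_Y=\frac\epsilon\nu K^{\otimes m}.
\]
The absolute Pauli coefficients of $J$ sum to $1+\tau$, and those of $E$ sum to one. Hence $L^\star(B_I)\le1$ and $L^\star(B_Z)\le1$.

Fix an OASIS design. For $Q\in\{X,Y,Z\}$, let $\ell_Q$ be the part of $L(\alpha)$ contributed by settings with $u_1=Q$. In these settings, half the difference of the coefficients for $b_1=0$ and $b_1=1$ gives a decomposition of $B_Q$. Thus $\ell_Q\ge L^\star(B_Q)$. Optimality gives
\[
\ell_X+\ell_Y+\ell_Z=L^\star(O)\le\sum_{Q\in\{I,X,Y,Z\}}L^\star(B_Q).
\]
It follows that $\ell_Z\le2$, so the probability $q_Z$ that $u_1=Z$ is at most $2/L^\star(O)$.

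To bound $L^\star(O)$ from below, let $\Theta=\frac12(\frac{24}{25}I+X+Z+\frac{7i}{25}Y)$. Each one-qubit setting has $\sum_b|\tr(\Theta P_{u,b})|=1$. Therefore $|\tr(\Theta^{\otimes m}B)|\le L^\star(B)$ for Hermitian $B$. Since $\tr(\Theta K)=1.108$,
\[
L^\star(O)\ge L^\star(B_X)+L^\star(B_Y)\ge\frac\epsilon\nu\,1.108^m\ge\frac{1.011^m}{\nu}.
\]

Finally, take $\rho=(I/2)\otimes E$ and $S=(-1)^{b_1}\mathbf 1_{u_1=Z}$. The variable $S$ has mean zero and variance $q_Z$. Equation~\eqref{eq:unbiased} gives
\[
\E_\rho[gS]=\tfrac12\tr\bigl(O(Z\otimes E)\bigr)=\frac{1-\epsilon^2}{2\nu}\to\frac12.
\]
By the Cauchy--Schwarz inequality,
\[
\Var_\rho(g)\ge\frac{1/4-o(1)}{q_Z}\ge\Bigl(\frac18-o(1)\Bigr)1.011^m,
\]
which exceeds $1.01^n$ for large $n$.
\end{proof}

\section{Comparison with reported experiments}
Cha and Lee simulated both programs on Haar-random targets at $\rho=0.9\,O+0.1\,I/d$ with equal shot budgets \cite{chalee}. Both estimators are unbiased, so the ratio of their mean-squared errors estimates the variance ratio in Theorem~\ref{thm:main}(c). Table~\ref{tab:data} shows the ratios computed from their table. We ran no new simulations.

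\begin{table}[h]
\caption{Ratio of OASIS to SDP mean-squared error. The entries for finite $n$ are computed from \cite{chalee}.}
\label{tab:data}
\centering
\footnotesize
\begin{tabular}{lccccc}
\toprule
$n$ & $3$ & $4$ & $5$ & $6$ & $\to\infty$\\
\midrule
Ratio & $1.05$ & $1.13$ & $1.46$ & $1.48$ & $\pi/2\approx1.57$\\
\bottomrule
\end{tabular}
\end{table}

The reported values are consistent with most of the limiting advantage being present at six qubits. Our error bounds are asymptotic and give no guarantee at these sizes, nor do they show that the ratio increases monotonically.

\section{Conclusion}
For a typical target, the choice between the two programs reduces to the choice of one function of a Gaussian variable. The SDP selects the identity, the LP selects the sign, and a constraint on the range selects Huber's function. The variance advantage of the SDP therefore tends to $\pi/2$ for typical targets, while it can be exponential for structured ones.

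We did not optimize the exponents in the two separations, and the largest possible ratio over all $n$-qubit targets remains open. Another question is how deep a random circuit must be before its output obeys the $\pi/2$ law.

\begin{thebibliography}{99}
\bibitem{flammia} S.~T. Flammia and Y.-K. Liu, ``Direct fidelity estimation from few Pauli measurements,'' \emph{Phys. Rev. Lett.}, vol.~106, 230501, 2011.
\bibitem{huang} H.-Y. Huang, R.~Kueng, and J.~Preskill, ``Predicting many properties of a quantum system from very few measurements,'' \emph{Nat. Phys.}, vol.~16, pp.~1050--1057, 2020.
\bibitem{innocenti} L.~Innocenti \emph{et al.}, ``Shadow tomography on general measurement frames,'' arXiv:2301.13229, 2023.
\bibitem{caprotti} A.~Caprotti, J.~Morris, and B.~Daki\'c, ``Post-processing optimization and optimal bounds for non-adaptive shadow tomography,'' arXiv:2601.16266, 2026.
\bibitem{oasis} H.~Cha \emph{et al.}, ``Operator-aware shadow importance sampling for accurate fidelity estimation,'' 2026.
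\bibitem{chalee} H.~Cha and J.~Lee, ``Spectral minimax direct fidelity estimation for generic target states,'' arXiv:2605.01438, 2026.
\bibitem{acharya} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu, ``Sublinear copies suffice for fidelity estimation with Pauli measurements,'' arXiv:2609.35547, 2026.
\bibitem{cao} Y.~Cao and G.~Bai, ``Sharp transitions of copy complexity in local certification of typical pure states,'' arXiv:2611.34742, 2026.
\bibitem{bussgang} J.~J. Bussgang, ``Crosscorrelation functions of amplitude-distorted Gaussian signals,'' MIT Research Laboratory of Electronics, Tech. Rep. 216, 1952.
\bibitem{vanvleck} J.~H. Van Vleck and D.~Middleton, ``The spectrum of clipped noise,'' \emph{Proc. IEEE}, vol.~54, pp.~2--19, 1966.
\bibitem{lyubarskii} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~3491--3501, 2010.
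\bibitem{hampel} F.~R. Hampel, ``The influence curve and its role in robust estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, pp.~383--393, 1974.
\bibitem{huber} P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~73--101, 1964.
\bibitem{harrow} A.~W. Harrow, ``The church of the symmetric subspace,'' arXiv:1308.6595, 2013.
\bibitem{beckner} W.~Beckner, ``Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~89, pp.~4816--4819, 1992.
\bibitem{rivlin} T.~J. Rivlin, \emph{An Introduction to the Approximation of Functions}. New York: Dover, 1981.
\end{thebibliography}

\end{document}
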